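# Root-$n$ or Nothing — Honest Inference of the Optimal Value When Optimal Treatments Are Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals (CIs) for the mean outcome under an optimal treatment regime are hard to construct when several treatments are equally good for some patients. We determine when honest inference, meaning coverage at every law in a model, is possible without margin, smoothness or uniqueness conditions. We consider randomized studies with bounded outcomes and known propensities bounded away from zero. The models are *qualitative*: they restrict only where each treatment can be strictly inferior.

For one stage and a fixed finite number of treatments, a combinatorial dimension $D$ decides the question. If $D$ is finite, we construct a finite-sample CI of length $O(\sqrt{(D+1)/n})$. For $n\ge D$, this is minimax optimal in every such model up to a factor of order $\log^2(D+2)$. If $D$ is infinite, the worst-case length of honest CIs does not shrink at all. The same dichotomy holds for continuous doses when the model specifies convex windows of optimal doses. There, root-$n$ inference requires the optimal dose to be non-unique. With a fixed number of stages, the root-$n$ rate persists if every stage has finite dimension. The dichotomy, however, fails: in one two-stage model the minimax length has exact order $\sqrt{\log n/n}$.

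**Keywords:** optimal value function; nonregularity; honest confidence interval; partial concept class; continuous treatment; dynamic treatment regime

## 1. Introduction

A treatment regime chooses a treatment for each patient from that patient's covariates. The mean outcome under an optimal treatment regime (OTR), called the optimal value, measures the most that individualized treatment can achieve. In the nonregular case, several treatments tie for a positive fraction of patients. The optimal value is then not a differentiable functional, and regular estimators do not exist (Hirano and Porter, 2012).

Several methods nevertheless give asymptotically normal estimators. They include online one-step estimation (Luedtke and van der Laan, 2016), subagging (Shi, Lu and Song, 2020) and softmax smoothing (Whitehouse et al., 2025). Shi et al. (2020) also found that ties can help: averaging over tied treatments may give a shorter CI than that of an oracle who knows one OTR. These guarantees rest on margin conditions or on rates of convergence. For example, Condition (A4) of Shi et al. (2020) asks for a learned regime whose regret vanishes faster than $n^{-1/2}$. Another approach maximizes an estimated value over a class of regimes with finite Vapnik–Chervonenkis (VC) dimension (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). This gives uniform root-$n$ bounds for the optimal value if the class contains an OTR.

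All of these conditions are sufficient ones. We ask what must be known about treatment effects for honest inference to be possible, and whether ties can slow it down. We study all models that restrict where treatments can be inferior, but not the sizes of the effects. For randomized studies with bounded outcomes and known propensities bounded away from zero, we prove the following.

- With one stage and finitely many treatments, the minimax length of an honest CI is either of order $n^{-1/2}$ or bounded away from zero. A single dimension separates the two cases (Theorems 2 and 3).
- The same holds for continuous doses with convex optimal windows. Here the gain over the oracle can be the difference between root-$n$ accuracy and inconsistency (Theorem 4).
- With several stages, finite dimension at each stage gives root-$n$ inference. An intermediate rate, $\sqrt{\log n/n}$, occurs in a two-stage model with ties (Theorems 5 and 6).

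For two treatments, the sign of the treatment effect, left undefined at ties, is a *partial concept* in the sense of Long (2001) and Alon et al. (2022). The latter paper is the closest earlier work, and its results yield a CI of length $O(n^{-1/2}\log n)$. Alon et al. (2026) construct small approximate completions of partial classes, whose direct use also leaves a logarithm. Zou (2026) determines the agnostic sample complexity of partial classes. In that problem an undefined label counts as an error of the comparator, so the benchmark is not the optimal value when ties have positive probability. Shattering notions related to ours appear in list learning (Charikar and Pabbaraju, 2023) and in learning with several correct answers (Hanneke et al., 2026).

Section 2 presents the procedure for a point treatment study. Section 3 establishes its optimality and treats continuous doses. Section 4 concerns multi-stage studies, and Section 5 discusses limitations. The proofs are in the appendices.

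## 2. Point Treatment Study

### 2.1. Qualitative Models and Their Dimension

Let $X\in\mathbb X$ be a patient's covariates, $A\in[M]=\{1,\dots,M\}$ the treatment, with $M\ge2$, and $Y$ the outcome. We observe $n$ independent copies of $(X,A,Y)$. Write $Y^*(a)$ for the potential outcomes, and assume the following.

**(A1)** $Y=Y^*(A)$, and $A$ is independent of the potential outcomes given $X$.

**(A2)** The propensity $\pi(a,x)=\Pr(A=a\mid X=x)$ is known and at least $c_0$, where $0<c_0\le1/M$.

**(A3)** The potential outcomes lie in $[0,1]$.

With $h(a,x)=\mathrm E(Y\mid A=a,X=x)$, the optimal value is $V_0=\mathrm E\max_a h(a,X)$. We call $a$ *inferior* at $x$ if $h(a,x)<\max_b h(b,x)$.

Let $\mathcal B$ be a nonempty family of subsets of $\mathbb X\times[M]$, each of which omits at least one treatment at every $x$. The **qualitative model** $\mathcal P(\mathcal B)$ consists of the laws satisfying (A1)–(A3) for which some $B\in\mathcal B$ almost surely contains every pair $(X,a)$ with $a$ inferior at $X$. The covariate law, the function $\max_a h(a,\cdot)$ and the effect sizes are unrestricted. In particular, any effect may be zero.

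We assume throughout that the members of $\mathcal B$ are measurable, and that their trace on a finite list of covariates is a measurable function of the list. This is automatic for countable $\mathbb X$.

A list $x_1,\dots,x_m$, with repetitions allowed, is **shattered** if

$$
\text{for every }(a_1,\dots,a_m)\in[M]^m,\text{ some }B\in\mathcal B\text{ contains all the pairs }(x_i,a_i).
$$

The **dimension** $D=\dim\mathcal B$ is the supremum of the lengths of shattered lists. Thus $D$ is the largest number of patients for whom every assignment of treatments could be wrong for all of them. A value occurs at most $M-1$ times in a shattered list. For $M=2$, $D$ is the VC dimension of the associated partial concept class.

We give three examples.

1. Suppose each $B$ is avoided by one of $N$ given regimes. A uniformly random assignment disagrees with a fixed regime at all $m$ patients with probability $(1-1/M)^m$. Hence $D\le M\log N$.
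2. Let $M=2$ and let $\mathbb X$ be any metric space. Suppose an active treatment can help only within a known distance $r$ of an unknown point, and can harm only beyond distance $3r$. The triangle inequality gives $D\le1$ (Ashlagi et al., 2026).
3. If $M=3$ and the third treatment is never inferior, then $D=0$, however complex the contrast between the first two. So finite dimension does not require simple pairwise contrasts.

### 2.2. Why Ties Are an Obstacle

It is natural to select one OTR for each $B$ and maximize an estimated value over the selected regimes. The bias of this maximum depends on how the ties were broken. The choices made at ties do not change the true value, but they do fit the noise.

Alon et al. (2022, Theorem 1) give a family with $M=2$ and $D=1$ for which every selection has infinite VC dimension. They also show that $\exp\{O(D\log^2n)\}$ regimes suffice on any $n$ given patients (their Theorem 12). This gives the length $O(n^{-1/2}\log n)$ mentioned above. We remove the logarithm by randomizing among tied treatments, with probabilities chosen after the covariates are seen.

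### 2.3. The Proposed Confidence Interval

Fix $0<\alpha\le1/4$. Let $\xi_{ia}$ be independent random signs.

**Step 1.** Form the trace $\mathcal C$ of $\mathcal B$ on the sample. Its members are the sets $\{(i,a):(X_i,a)\in B\}$ with $B\in\mathcal B$.

**Step 2.** For each $B\in\mathcal C$ and $i\in[n]$, choose a probability vector $g_i^B$ on $[M]$ with $g^B_{ia}=0$ whenever $(i,a)\in B$. Make these choices jointly so as to attain

$$
W(\mathcal C)=\min_g\ \mathrm E_\xi\max_{B\in\mathcal C}\sum_{i,a}\xi_{ia}g^B_{ia}. \tag{1}
$$

This is a finite linear program. We use its minimizer of least Euclidean norm.

**Step 3.** Compute

$$
\widehat V=\max_{B\in\mathcal C}\frac1n\sum_{i=1}^n\frac{g^B_{iA_i}Y_i}{\pi(A_i,X_i)}.
$$

**Step 4.** With $t_n=c_0^{-1}\sqrt{\log(2/\alpha)/n}$, output

$$
\Big[\widehat V-\frac{3W(\mathcal C)}{c_0n}-t_n,\ \ \widehat V+t_n\Big]. \tag{2}
$$

The interval contains no unknown constant. The following theorem, which is our main technical result, controls its length. Throughout, $C_M$ denotes constants that depend only on $M$.

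**Theorem 1** *Let $\mathcal C$ be a nonempty family of subsets of $[n]\times[M]$ with dimension at most $D$, where $1\le D<\infty$. Then $W(\mathcal C)\le C_M\sqrt{Dn}$.*

The proof passes to a dual program, which produces a random pattern of inferior treatments. A subsample of $O(D)$ inferior pairs is enough to learn a useful regime, but it may carry of order $D\log n$ nats of information about the pattern. After a suitable conditioning, we replace it by a resampled copy that is almost as useful and carries only $O(D)$ nats.

**Theorem 2** *Assume (A1)–(A3) and $D=\dim\mathcal B<\infty$. The following hold for every $n$.*

*(i) The interval (2) covers $V_0$ with probability at least $1-\alpha$ at every law in $\mathcal P(\mathcal B)$. Its lower endpoint is a $1-\alpha/2$ lower confidence bound even outside $\mathcal P(\mathcal B)$.*

*(ii) Its length is at most $C_Mc_0^{-1}\sqrt{\{D+\log(2/\alpha)\}/n}$.*

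*(iii) One can learn a randomized regime whose expected value is at least $V_0-C_Mc_0^{-1}\sqrt{(D+1)/n}$ at every law in $\mathcal P(\mathcal B)$.*

## 3. Minimax Optimality

A CI is *honest* for a model if its coverage is at least $1-\alpha$ at every law in the model. Let $\mathcal L_n$ be the infimum, over honest CIs, of the largest expected length in the model.

### 3.1. Finitely Many Treatments

**Theorem 3** *Consider the model $\mathcal P(\mathcal B)$, and let $D=\dim\mathcal B$. There are constants $c,C>0$, depending only on $M,c_0,\alpha$, with the following properties.*

*(i) If $D<\infty$ and $n\ge D$, then*

$$
\frac{c}{\log^2(D+2)}\sqrt{\frac{D+1}{n}}\ \le\ \mathcal L_n\ \le\ C\sqrt{\frac{D+1}{n}}.
$$

*(ii) If $D=\infty$, then $\mathcal L_n\ge1/(8M)$ for every $n$.*

*(iii) For $M=2$ and every integer $D\ge1$, some family of dimension $D$ has $\mathcal L_n\ge c\sqrt{D/n}$ for all $n\ge D$.*

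Thus $D<\infty$, $\mathcal L_n\to0$ and $\mathcal L_n=O(n^{-1/2})$ are equivalent. In a one-stage qualitative model with finitely many treatments, no arrangement of ties produces an intermediate rate.

### 3.2. Continuous Doses and the Gain over the Oracle

Now let the treatment be a dose vector in $[0,1]^q$. Retain (A1) and (A3). In place of (A2), assume that $A$ has a known conditional density of at least $c_0\in(0,1]$. Put $h(a,x)=\mathrm E\{Y^*(a)\mid X=x\}$ and $V_0=\mathrm E\max_a h(a,X)$.

Let $\mathcal S$ be a nonempty family of maps $S$ that assign to each $x$ a nonempty closed convex *window* $S(x)\subseteq[0,1]^q$. A law belongs to the model if, for some $S\in\mathcal S$, almost surely every dose in $S(X)$ maximizes $h(\cdot,X)$. No continuity of $h$ is assumed.

For $k\ge2$, cut the cube into $k^q$ congruent closed cubic cells $Q$. Regard the cells as treatments, and set

$$
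\mathcal B_k=\big\{\{(x,Q):Q\not\subseteq S(x)\}:S\in\mathcal S\big\},\qquad D_k=\dim\mathcal B_k.
$$

If some window contains no cell, then $D_k=\infty$, because shattered lists may repeat a value.

**Theorem 4** *Consider the dose model above.*

*(i) If $D_k<\infty$ for some $k$, then the interval (2), applied to the cells with propensity bound $c_0k^{-q}$, is honest. Its length is at most $C\sqrt{(D_k+1)/n}$, where $C$ depends only on $k,q,c_0,\alpha$.*

*(ii) If $D_k=\infty$ for every $k$, then $\mathcal L_n\ge1/\{8(q+1)\}$ for every $n$.*

For example, fix $\rho>0$ and let $S(x)=\{a\in[0,1]^q:\|a-\theta(x)\|_\infty\le\rho\}$, where $\theta:[0,1]^p\to[0,1]^q$ is an unknown 1-Lipschitz map. These maps have a finite uniform $\rho/2$-net. Example 1 then gives $D_k<\infty$ for $k\ge2/\rho$, so the root-$n$ rate holds for every covariate dimension $p$.

In contrast, consider an oracle who is told one optimal dose rule $d$ and nothing else. Its model is $S(x)=\{d(x)\}$, which falls under part (ii). Knowing that a plateau exists is here worth more than knowing an OTR exactly. Shi et al. (2020) obtained a constant-factor gain over the oracle for two treatments. With continuous doses the gain can be unbounded.

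## 4. Multiple Time Point Study

### 4.1. Stages of Finite Dimension

Consider $K$ stages with $M$ treatments each and a final outcome $Y\in[0,1]$. Let $H^{(k)}$ contain all covariates and treatments observed before the $k$th treatment $A^{(k)}$. Assume consistency and sequential randomization, with known propensities $\pi_k\ge c_0$. Starting from $U_{K+1}=Y$, define

$$
h_k(a,H^{(k)})=\mathrm E(U_{k+1}\mid H^{(k)},A^{(k)}=a),\qquad U_k=\max_a h_k(a,H^{(k)}).
$$

By backward induction, the optimal value is $V_0=\mathrm EU_1$. Inferiority at stage $k$ is defined through $h_k$.

Suppose the inferior pairs at stage $k$ lie almost surely in one member of a family $\mathcal B^{(k)}$. Apply Steps 1 and 2 to $H_1^{(k)},\dots,H_n^{(k)}$, obtaining arrays $g^{k,B}$ and a minimum $W_k$. Set

$$
\widehat V=\max_{B_1,\dots,B_K}\frac1n\sum_{i=1}^nY_i\prod_{k=1}^K\frac{g^{k,B_k}_{iA_i^{(k)}}}{\pi_k(A_i^{(k)},H_i^{(k)})},
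\qquad
\beta=\frac3n\sum_{k=1}^K\frac{\sqrt k}{c_0^k}\sum_{j\le k}W_j.
$$

**Theorem 5** *Under these assumptions, suppose $\dim\mathcal B^{(k)}\le D<\infty$ for all $k$. With $t_n=c_0^{-K}\sqrt{\log(2/\alpha)/n}$, the interval $[\widehat V-\beta-t_n,\widehat V+t_n]$ is honest. Its length is at most $C\sqrt{(D+1)/n}$, where $C$ depends only on $K,M,c_0,\alpha$.*

### 4.2. An Intermediate Rate

A general qualitative model is given by one family of sets of (history, treatment) pairs, taken over all stages. A law belongs to it if one member almost surely contains all inferior pairs. A stage of infinite dimension need not prevent inference, because an earlier tie may allow a regime to bypass it. Finding the bypass can have a cost.

**Theorem 6** *There is a qualitative model with two stages, and two treatments assigned by a fair coin at each stage, for which $\mathcal L_n\asymp\sqrt{\log n/n}$ as $n\to\infty$.*

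In this model the two first-stage treatments always tie, as they do in Scenario (G) of Shi et al. (2020). Thus a logarithmic loss, which Theorem 1 rules out for one stage, can be unavoidable for two.

## 5. Discussion

Our results identify what is statistically possible. The program (1) generally has exponential size, and the intervals are conservative. When the conditions of Shi et al. (2020) hold, their Wald interval remains the practical choice. We do not establish asymptotic normality or treat unknown propensities. We also do not classify all multi-stage qualitative models. Theorem 6 shows that such a classification needs more than two cases.

## Appendix A. Auxiliary Results

We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy. We use the entropy inequality

$$
\mathrm E_P f\le \mathrm{KL}(P\|Q)+\log\mathrm E_Qe^f. \tag{3}
$$

We also use the contraction inequality of Maurer (2016). If $\mathcal V$ is a finite set of arrays and each $\phi_i$ is real-valued and $b$-Lipschitz for the Euclidean norm, then, for independent signs $\varepsilon_i$,

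$$
\mathrm E\max_{v\in\mathcal V}\sum_i\varepsilon_i\phi_i(v_i)\le\sqrt2\,b\ \mathrm E\max_{v\in\mathcal V}\sum_{i,a}\xi_{ia}v_{ia}. \tag{4}
$$

The first lemma is a version of the one-inclusion argument of Haussler et al. (1994).

**Lemma 7** *Let $\mathcal C$ be a family of subsets of $[n]\times[M]$ with dimension at most $D$. Let $Z_s=(i_s,a_s)$, $0\le s\le r$, be exchangeable elements of $[n]\times([M]\cup\{\star\})$. Suppose that the pairs with $a_s\ne\star$ almost surely lie in a common member of $\mathcal C$. Then some $[M]$-valued function $f$ satisfies*

$$
\Pr\{f(Z_1,\dots,Z_r;i_0)=a_0\}\le D/(r+1).
$$

**Proof.** A *line* in $[M]^p$ is a set of $M$ vectors that differ only in one given coordinate. We first show that if $F\subseteq[M]^p$ has no surjective projection onto $D+1$ coordinates, then $F$ contains at most $D|F|$ lines.

This is clear if $p=0$ or $D=0$. Otherwise, let $F_k\subseteq[M]^{p-1}$ consist of the prefixes with at least $k$ extensions in $F$. Then $|F|=\sum_k|F_k|$, and $F_M$ has no surjective projection onto $D$ coordinates. There are $|F_M|$ lines in the last direction. A line of prefixes that lifts to $k$ lines of $F$ lies in each of $F_1,\dots,F_k$. By induction on $p$, the number of lines is at most

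$$
|F_M|+D\sum_{k<M}|F_k|+(D-1)|F_M|=D|F|.
$$

Apply this to the level sets of a function $w\ge0$ supported on $F$, and integrate over the level. We obtain

$$
\sum_{\text{lines}}\ \min_{\text{line}}w\le D\sum_F w. \tag{5}
$$

Let $w$ now be the conditional law of $(a_0,\dots,a_r)$ given $(i_0,\dots,i_r)$. Let $f$ choose $a\in[M]$ to minimize $w(a,a_1,\dots,a_r)$. The conditional probability that $f=a_0$ is

$$
e_0=\sum_{a_1,\dots,a_r}\min_{a\in[M]}w(a,a_1,\dots,a_r).
$$

Define $e_s$ in the same way for position $s$. Group the vectors by their set of starred positions, and apply (5) to the unstarred coordinates of each group. This gives $\sum_se_s\le D$. By exchangeability the $e_s$ have equal expectations, and the lemma follows. ∎

The next lemma is the resampling step. Its use of mutual information to control generalization follows Xu and Raginsky (2017) and Bu et al. (2020).

**Lemma 8** *Let $\Theta$ take finitely many values, and let $\mu_\Theta$ be a probability vector on a finite set $\mathcal Z$. Given $\Theta$, let $Z_0,Z_1,\dots$ be independent draws from $\mu_\Theta$. Suppose there are a positive probability vector $\nu$ and numbers $b,L\ge1$ such that every finitely valued $T$, defined jointly with $\Theta$, satisfies*

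$$
\mathrm E\sum_z\frac{[\mathrm E\{\mu_\Theta(z)\mid T\}]^2}{\nu(z)}\le b\Big\{1+\frac{I(\Theta;T)}L\Big\}. \tag{6}
$$

*For integers $r,N\ge1$, put $J=2r\log[35b\{1+(N+r)/L\}]$. Then there is $T\in\mathcal Z^r$, independent of $Z_0$ given $\Theta$, such that*

$$
I(\Theta;T)\le J,\qquad \mathrm{KL}\{\mathrm{Law}(Z_0,Z_1,\dots,Z_r)\,\|\,\mathrm{Law}(Z_0,T)\}\le J/N. \tag{7}
$$

**Proof.** Define $G_r=\mathrm E\,\mathrm{KL}\{\mathrm{Law}(Z_0\mid Z_1,\dots,Z_r)\|\nu\}$. This sequence is nondecreasing by convexity. It is bounded by $\max_z\log\{1/\nu(z)\}$.

*Step 1: (7) holds with $rG_{N+r}$ in place of $J$.* Let $S=(Z_1,\dots,Z_N)$. Using fresh randomness, draw $T$ from the conditional law of $(Z_{N+1},\dots,Z_{N+r})$ given $S$. By the chain rule and exchangeability,

$$
I(S;T)=\sum_{j=1}^r(G_{N+j-1}-G_{j-1})\le rG_{N+r}.
$$

Since $T$ is independent of $\Theta$ given $S$,

$$
I(S;T)=I(\Theta;T)+I(S;T\mid\Theta).
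$$

This bounds $I(\Theta;T)$. The entries of $S$ are independent given $\Theta$, so $\sum_{j\le N}I(Z_j;T\mid\Theta)\le I(S;T\mid\Theta)$. Hence, for some $j\in[N]$,

$$
\mathrm{KL}\{\mathrm{Law}(\Theta,Z_j,T)\,\|\,\mathrm{Law}(\Theta,Z_0,T)\}=I(Z_j;T\mid\Theta)\le rG_{N+r}/N.
$$

Dropping $\Theta$ cannot increase the divergence, and $(Z_j,T)$ has the law of $(Z_0,Z_1,\dots,Z_r)$. This proves the claim.

*Step 2: a bound on $G_r$.* Use Step 1 with $N=7r$. Put

$$
P=\mathrm{Law}(Z_j,T),\qquad Q=\mathrm{Law}(Z_0,T),\qquad R=\nu\otimes\mathrm{Law}(T).
$$

Then $G_r=\mathrm{KL}(P\|R)$. By (3),

$$
G_r=\mathrm{KL}(P\|Q)+\mathrm E_P\log(Q/R)\le2\,\mathrm{KL}(P\|Q)+\log\mathrm E_Q(Q/R).
$$

The last expectation is the left side of (6). Therefore

$$
G_r\le\tfrac27G_{8r}+\log\{b(1+rG_{8r}/L)\}\le\tfrac37G_{8r}+\log\{7b(1+r/L)\},
$$

where we used $1+rG/L\le(1+7r/L)(1+G/7)$. Iterate this inequality. The remainder vanishes because the sequence $G$ is bounded, so

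$$
G_r\le\sum_{k\ge0}(3/7)^k\big[\log\{7b(1+r/L)\}+k\log8\big]\le2\log\{35b(1+r/L)\}.
$$

Applying this with $N+r$ in place of $r$ gives $rG_{N+r}\le J$. ∎

**Lemma 9** *Suppose two priors on a model give laws of the sample within total variation distance $1/4$. Suppose that $V_0\le v_0$ under the first and $V_0\ge v_1$ under the second, each with probability at least $15/16$. Then $\mathcal L_n\ge(v_1-v_0)/8$.*

**Proof.** Under the first prior, an honest interval meets both $(-\infty,v_0]$ and $[v_1,\infty)$ with probability at least $1-2\alpha-1/8-1/4\ge1/8$. ∎

The last lemma is needed only for doses. Results of this kind are known in combinatorial independence theory (Kerr and Li, 2007). We include a proof.

**Lemma 10** *Fix $M\ge2$, $m\ge1$ and a finite set $\mathcal E$. For sufficiently large $N$, let $\mathcal F\subseteq([M]\times\mathcal E)^N$ project onto $[M]^N$. Then there are a map $e:[M]\to\mathcal E$ and $m$ distinct coordinates on which $\mathcal F$ realizes every word in the letters $(a,e(a))$.*

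**Proof.** Suppose not. For each map $e$, the sets $\{(i,a):F_i=(a,e(a))\}$, with $F\in\mathcal F$, then form a family of dimension at most $m$. Draw $\mathbf a$ uniformly from $[M]^N$, and choose $F\in\mathcal F$ projecting to it. Independently, draw uniform indices $i_0,\dots,i_r$.

Apply Lemma 7 for each $e$, replacing letters outside the graph of $e$ by $\star$. We obtain functions $f_e$ of $(i_s,F_{i_s})_{s\ge1}$ and $i_0$ such that

$$
\Pr\{F_{i_0}=(f_e,e(f_e))\}\le m/(r+1).
$$

As $e$ varies, the letters $(f_e,e(f_e))$ meet the graph of every map. They therefore include a whole fiber $\{f\}\times\mathcal E$. For $r=2Mm|\mathcal E|^M$, a union bound gives $\Pr(\mathbf a_{i_0}=f)\le1/(2M)$.

Given $i_1,\dots,i_r$, the map $i_0\mapsto f$ is one of at most $(M|\mathcal E|)^r$ fixed functions. By Hoeffding's inequality and a union bound, $\Pr(\mathbf a_{i_0}=f)\to1/M$ as $N\to\infty$. This is a contradiction. ∎

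## Appendix B. Proofs

### B.1. Proof of Theorem 1

Since the dimension is finite, every $B\in\mathcal C$ omits a treatment at every $i$.

*Step 1: relaxation.* Let $W'$ be the minimum of $\mathrm E\max_B\langle\xi,v^B\rangle$ over real arrays that satisfy

$$
\sum_av^B_{ia}=1,\qquad v^B_{ia}\le0\ \text{ for }(i,a)\in B.
$$

This linear program is feasible and bounded below by zero. The Euclidean projection of $v_i^B$ onto the probability simplex has entries $(v^B_{ia}-\theta)_+$ for some $\theta\ge0$. The projected arrays are thus feasible for (1). Projection is 1-Lipschitz, so applying (4) for each $a$ gives $W(\mathcal C)\le\sqrt2MW'$.

*Step 2: duality.* By linear programming duality, there are a joint law $p$ of $(\xi,B)$ with $\xi$ uniform, real numbers $\lambda_i^B$, and arrays $m^B\ge0$ supported on $B$, such that

$$
\sum_\xi p(\xi,B)\xi_{ia}=\lambda_i^B-m^B_{ia},\qquad W'=\sum_{B,i}\lambda_i^B. \tag{8}
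$$

If $p(B)=0$, then $\lambda^B$ and $m^B$ vanish, since each row of $m^B$ has a zero entry. For the other $B$, define the following functions of $B$:

$$
\ell_{ia}=m^B_{ia}/p(B),\qquad s_i=\sum_a\ell_{ia},\qquad y_{ia}=s_i/M-\ell_{ia}.
$$

Average the first identity of (8) over $a$, and sum over $B$ and $i$. This gives

$$
W'=M^{-1}\mathrm E\sum_is_i. \tag{9}
$$

Also, $y_{ia}=\mathrm E(\xi_{ia}-M^{-1}\sum_b\xi_{ib}\mid B)$. Centering the rows is an orthogonal projection. Jensen's inequality therefore gives $\mathrm Ee^{\langle v,y\rangle}\le e^{\|v\|^2/2}$ for every fixed array $v$. Integrating against a Gaussian scalar yields

$$
\mathrm Ee^{\langle v,y\rangle^2/4}\le\sqrt2\qquad\text{if }\|v\|=1. \tag{10}
$$

*Step 3: an extremal conditioning.* We condition so that no further concentration is profitable, much as one passes to a spread family in Alweiss et al. (2021). Define

$$
\Lambda=\max_{u,\mathcal A}\frac{\min_{B\in\mathcal A}\langle u,s(B)\rangle^2}{D+\log\{1/p(\mathcal A)\}}.
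$$

Here $u$ ranges over nonnegative unit vectors in $\mathbb R^n$, and $\mathcal A$ over nonempty subsets of the support of $B$. If $\Lambda=0$, then $W'=0$. So assume $\Lambda>0$.

For every such $u$, the definition gives $\Pr\{\langle u,s\rangle^2\ge\Lambda z\}\le e^{D-z}$. Consequently,

$$
\mathrm E\langle u,s\rangle^2\le\Lambda(D+1),\qquad \mathrm Ee^{\langle u,s\rangle^2/(2\Lambda)}\le2e^{D/2}. \tag{11}
$$

Taking $u=n^{-1/2}(1,\dots,1)$ and using (9), we get $W'\le\sqrt{n\Lambda(D+1)}/M$. It remains to prove $\Lambda\le C_M$.

Let $\rho\ll p$ be another law of $B$. Apply Jensen's inequality, (3) and (11), with $u$ in the direction of $\mathrm E_\rho s$. This gives

$$
\|\mathrm E_\rho s\|^2\le2\Lambda\{\mathrm{KL}(\rho\|p)+D/2+\log2\}. \tag{12}
$$

Now fix a maximizing pair $(u,\mathcal A)$. Put

$$
t=\min_{\mathcal A}\langle u,s\rangle,\qquad L=D+\log\{1/p(\mathcal A)\},
$$

so that $t^2=\Lambda L$. Let $\Theta$ have the law $p(\cdot\mid\mathcal A)$. From here on, $\ell$, $s$ and $y$ are evaluated at $\Theta$. On $\mathcal Z=\{(i,a):u_i>0\}$, define

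$$
\mu_\Theta(i,a)=\frac{u_i\ell_{ia}}{\langle u,s\rangle},\qquad \nu(i,a)=\frac{u_i^2}M.
$$

For any finitely valued $T$, we have $\mathrm E\,\mathrm{KL}\{\mathrm{Law}(\Theta\mid T)\|p\}=I(\Theta;T)+L-D$. Since $\langle u,s\rangle\ge t$ and $\ell\ge0$, inequality (12) bounds the left side of (6) by

$$
\frac M{t^2}\mathrm E\|\mathrm E(s\mid T)\|^2\le\frac{2M}L\{I(\Theta;T)+2L\}.
$$

Thus (6) holds with $b=4M$.

*Step 4: bounding $\Lambda$.* Apply Lemma 8 with $r=4MD$ and $N=\kappa r$, where $\kappa$ is an integer. Since $L\ge D$,

$$
J\le2r\log[140M\{1+4M(\kappa+1)\}].
$$

Choose $\kappa$, depending only on $M$, so that $J/N\le1/(8M^2)$. Then also $J\le C_MD$.

The draws $Z_0,\dots,Z_r$ are exchangeable and lie in $\Theta\in\mathcal C$. Lemma 7 supplies a function $f$ for which the probability in that lemma is at most $1/(4M)$. By (7) and Pinsker's inequality, replacing $(Z_1,\dots,Z_r)$ with $T$ increases this probability by at most $1/(4M)$. Hence

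$$
\eta=\mu_\Theta\{(i,a):a=f(T;i)\}\quad\text{satisfies}\quad \mathrm E\eta\le1/(2M).
$$

Define the unit array $v_{ia}(T)=u_i\mathbb I\{a=f(T;i)\}$. Then $\langle v(T),y\rangle=\langle u,s\rangle(1/M-\eta)$, so

$$
\mathrm E\langle v(T),y\rangle^2\ge t^2\,\mathrm E(1/M-\eta)^2\ge t^2/(4M^2).
$$

For an upper bound, compare the law of $(\Theta,T)$ with $p\otimes\mathrm{Law}(T)$. The relative entropy is at most $J+L-D$. By (3) and (10),

$$
\mathrm E\langle v(T),y\rangle^2\le4(J+L-D+\log\sqrt2)\le C_ML.
$$

Together these give $\Lambda=t^2/L\le C_M$. ∎

### B.2. Proofs of Theorems 2 and 5

We prove coverage for $K$ stages. The case $K=1$ is Theorem 2(i). The length bounds follow from Theorem 1, since taking a trace cannot increase the dimension.

Let $\mathcal F_k=\sigma(H_i^{(k)}:i\le n)$. The arrays for stages $1,\dots,k$ are $\mathcal F_k$-measurable. For $\mathbf B=(B_1,\dots,B_K)$, let $\Omega_{ik}$ be the product of patient $i$'s first $k$ weights $g/\pi$, with $\Omega_{i0}=1$. Then

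$$
\mathrm E(\Omega_{ik}U_{i,k+1}\mid\mathcal F_k)=\Omega_{i,k-1}\sum_ag^{k,B_k}_{ia}h_k(a,H_i^{(k)})\le\Omega_{i,k-1}U_{ik}. \tag{13}
$$

Equality holds for the traces $\mathbf B^*$ of the sets that contain the inferior pairs. Define

$$
R_k(\mathbf B)=\frac1n\sum_i\{\Omega_{ik}U_{i,k+1}-\mathrm E(\Omega_{ik}U_{i,k+1}\mid\mathcal F_k)\},
$$

which depends on $\mathbf B$ only through $B_1,\dots,B_k$. Put $\bar R_k=\max_{\mathbf B}R_k(\mathbf B)$ and $\bar U=n^{-1}\sum_iU_{i1}$. Telescoping with (13) gives

$$
\bar U+\sum_kR_k(\mathbf B^*)\le\widehat V\le\bar U+\sum_k\bar R_k. \tag{14}
$$

Only the first inequality uses the model.

Given $\mathcal F_k$, the patients are independent. As a function of patient $i$'s $k$ probability vectors, $\Omega_{ik}U_{i,k+1}$ is $\sqrt k\,c_0^{-k}$-Lipschitz. Symmetrization and (4) give

$$
\mathrm E(\bar R_k\mid\mathcal F_k)\le\frac{2\sqrt{2k}}{c_0^kn}\sum_{j\le k}W_j.
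$$

These conditional means sum to at most $\beta$.

Each $\Omega_{ik}U_{i,k+1}$ lies in $[0,c_0^{-k}]$. By the bounded differences inequality, both $\bar R_k-\mathrm E(\bar R_k\mid\mathcal F_k)$ and $R_k(\mathbf B^*)$ have conditional moment generating function at most $\exp\{\lambda^2c_0^{-2k}/(8n)\}$. For $k<K$, both are $\mathcal F_{k+1}$-measurable. The same bound with $k=0$ holds for $\bar U-V_0$.

Since $c_0\le1/2$, we have $\sum_{k=0}^Kc_0^{-2k}\le\frac43c_0^{-2K}$. Successive conditioning, Chernoff's bound and (14) show that each of the events $\widehat V>V_0+\beta+t_n$ and $\widehat V<V_0-t_n$ has probability at most $\exp(-\frac32nc_0^{2K}t_n^2)\le\alpha/2$.

It remains to prove Theorem 2(iii). Let $m=\lceil n/2\rceil$. To treat a new patient, perform Steps 1 and 2 on $X_1,\dots,X_{2m-1}$ and the new covariate, placed in position $2m$. Choose $\widehat B$ uniformly among the maximizers of the weighted average over the first $m$ patients. Draw the treatment from $g^{\widehat B}_{2m}$.

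For the analysis, complete the new covariate to an independent observation. Let $T_1(B)$ and $T_2(B)$ be the weighted averages over the two halves. The least-norm minimizer in (1) is unique, so it is equivariant under permutations of patients. The expected value of the learned regime is therefore $\mathrm ET_2(\widehat B)$. Also $V_0=\mathrm ET_1(B^*)\le\mathrm ET_1(\widehat B)$.

The regret is thus at most $\mathrm E\max_B\{T_1(B)-T_2(B)\}$. Randomly swap patients $i$ and $m+i$, and apply (4) to each half. This bounds the regret by $2\sqrt2\,\mathrm EW(\mathcal C)/(c_0m)$. Theorem 1 completes the proof. ∎

### B.3. Proof of Theorem 3

The upper bound is Theorem 2. For the lower bounds, take $\pi=1/M$ and Bernoulli outcomes. Every law with constant $h$ belongs to the model. Comparing $h=1/2$ with $h=1/2+1/(8\sqrt n)$ in Lemma 9 gives $\mathcal L_n\ge c/\sqrt n$.

*Part (i).* By the last bound, we may assume that $D$ exceeds a constant depending on $M$. Choose $m$ distinct shattered points, with $D/M\le m\le D$, and let $X$ be uniform on them. We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011).

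Put $p=\lceil\log_2m\rceil+2$. Markov's polynomial inequality gives $|P'(0)|\le2p^2\sup_{[0,1]}|P|$ for polynomials of degree at most $p$. So the function $u$ has uniform distance at least $1/(2p^2)$ from the span of $1,u^2,\dots,u^p$. By the Hahn–Banach theorem and the Jordan decomposition, there are probability measures $\lambda_0,\lambda_1$ on $[0,1]$ whose moments of orders $2,\dots,p$ agree and whose means differ by at least $p^{-2}$.

Under prior $j\in\{0,1\}$, draw independent $u_i\sim\lambda_j$ and uniform $a_i\in[M]$. With $\epsilon=\frac14\sqrt{m/n}$, set

$$
h(a,x_i)=\tfrac12+\epsilon u_i\{1/M-\mathbb I(a=a_i)\}.
$$

Shattering puts these laws in the model, and $V_0=\frac12+\epsilon\bar u/M$, where $\bar u=m^{-1}\sum_iu_i$.

Relative to $h=1/2$, an observation at $x_i$ has likelihood ratio $1+2\epsilon u_i\zeta_{a_i}$, where

$$
\zeta_a=(2Y-1)\{1/M-\mathbb I(A=a)\}.
$$

Under that reference law, the $\zeta_a$ are centered and bounded by one, and $\sum_a\zeta_a=0$. Condition on the covariates, and let $N_i$ count the observations at $x_i$. Expand their mixture likelihood over subsets of these observations. Terms for distinct subsets are orthogonal, and terms of order at most $p$ agree under the two priors. The squared $L_2$ distance between the two mixtures at $x_i$ is therefore at most $\sum_{k>p}\binom{N_i}k(2\epsilon)^{2k}$.

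Since $\mathrm E\binom{N_i}k\le(n/m)^k/k!$, the total variation distance for the whole sample is at most

$$
m\Big(\sum_{k>p}\frac{4^{-k}}{k!}\Big)^{1/2}\le m2^{-p}\le\frac14.
$$

By Chebyshev's inequality, $\bar u$ is within $1/(4p^2)$ of its mean with probability at least $1-4p^4/m$. This exceeds $15/16$ for large $m$. Lemma 9 gives $\mathcal L_n\ge\epsilon/(16Mp^2)$.

*Part (ii).* Let $X$ be uniform on $m\ge4n^2$ distinct shattered points. Under one prior, set $h(a,x_i)=1-\mathbb I(a=a_i)$ with independent uniform $a_i$. Under the other, set $h=1-1/M$. The optimal values differ by $1/M$. The laws of the sample agree on the event that no covariate repeats, which has probability at least $3/4$. Apply Lemma 9.

*Part (iii).* Take $\mathbb X=\{0,1\}^D$, and let $\mathcal B$ consist of the inferior sets of

$$
h_\theta(a,x)=\{1+\epsilon(-1)^{a+\theta\cdot x}\}/2,\qquad\theta\in\{0,1\}^D.
$$

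This family has $2^D$ members and shatters the unit vectors, so its dimension is $D$. By orthogonality of the characters, the uniform mixture over $\theta$ has $\chi^2$ divergence $2^{-D}\{(1+\epsilon^2)^n-1\}$ from $h=1/2$. This is at most $1/4$ when $\epsilon^2=D/(8n)$. The optimal values differ by $\epsilon/2$, and Lemma 9 applies. ∎

### B.4. Proof of Theorem 4

*Part (i).* The mean outcome of a cell is an average of $h$ over that cell. Every cell contained in $S(X)$ has mean $\max_ah(a,X)$, and such a cell exists because $D_k<\infty$. The problem with cells as treatments therefore has the same optimal value. Its inferior pairs lie in a member of $\mathcal B_k$, and its propensities are at least $c_0k^{-q}$. Theorem 2 applies.

*Part (ii).* Use uniformly distributed doses and Bernoulli outcomes. Suppose first that the windows have arbitrarily small volume. Choose $S$ and $x$ with $\mathrm{vol}\,S(x)\le1/(4n)$, and let $X=x$. Comparing $h=0$ with $h=\mathbb I\{a\in S(x)\}$ in Lemma 9 gives $\mathcal L_n\ge1/8$.

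Otherwise the volumes are bounded below. By convexity, all windows then contain balls of a common positive radius. For large $k$, every window contains a cell. Since $D_k=\infty$, the family $\mathcal B_k$ shatters arbitrarily many distinct points.

Fix such a $k$. Let $\mathcal E$ be a finite $1/k$-net of the unit sphere, let $c_Q$ be the center of $Q$, and put $\rho=2\sqrt q/k$. If $Q\not\subseteq S(x)$, separate a point of $Q\setminus S(x)$ from $S(x)$, and round the unit normal to $\mathcal E$. This gives $e\in\mathcal E$ such that $S(x)$ is disjoint from

$$
H(Q,e)=\{a\in[0,1]^q:\langle e,a-c_Q\rangle\ge\rho\}.
$$

Now apply Lemma 10. For any $m$, there are distinct points $x_1,\dots,x_m$ and a map $Q\mapsto e(Q)$ with the following property. For every choice of cells $Q_1,\dots,Q_m$, some $S\in\mathcal S$ satisfies

$$
S(x_i)\cap H(Q_i,e(Q_i))=\emptyset\quad\text{for all }i. \tag{15}
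$$

The enlarged half-space $\{a:\langle e(Q),a-c_Q\rangle>-\rho\}$ contains $Q$. These half-spaces therefore cover the cube, and by Helly's theorem $q+1$ of them already do. A slab of width $2\rho$ meets the cube in volume at most $2\rho\sqrt q=4q/k$. So the corresponding $q+1$ sets $H(Q,e(Q))$ cover all but volume $4q(q+1)/k$. Replace them by disjoint subsets $E_1,\dots,E_{q+1}$ with the same union.

Let $X$ be uniform on $x_1,\dots,x_m$. Under one prior, draw independent uniform $l_i\in[q+1]$ and set

$$
h(a,x_i)=1-\mathbb I(a\in E_{l_i}).
$$

By (15), this law is in the model, with $V_0=1$. Under the other prior, set $h=q/(q+1)$. The laws of the sample agree when no covariate repeats and all doses lie in $\bigcup_lE_l$. Their total variation distance is thus at most $n^2/m+4nq(q+1)/k$. Choose $k$ and then $m$ large, and apply Lemma 9. ∎

### B.5. Proof of Theorem 6

Label the treatments 0 and 1. Let $X^{(1)}\in\mathbb N$. The intermediate covariate $X^{(2)}$ takes values in the countable set $\mathbb K$ of finitely supported functions $\mathbb N\to\{0,1\}$. Each of its values can be read as a first-stage rule. For $z,\phi\in\mathbb K$, define the set of second-stage pairs

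$$
B_{z,\phi}=\{((x,a,z),\phi(x)):x\in\mathbb N,\ a\ne z(x)\}.
$$

These sets define the model. No first-stage treatment is ever inferior.

*Step 1: upper bound.* Suppose the inferior pairs lie in $B_{z,\phi}$. Giving $z(X^{(1)})$ and then tossing a coin is an optimal regime. Also, $V_0-\Pr(X^{(2)}=z)\le\mathrm EY\le V_0$.

Split the sample in half. On the second half, compute the mean of $Y$. Compute also the mean of $2Y\,\mathbb I\{A^{(1)}=z'(X^{(1)})\}$ for each value $z'$ of $X^{(2)}$ seen in the first half. Let $\widehat V$ be the largest of these means. Each has conditional expectation at most $V_0$. With probability at least $1-\alpha/2$, all are within $C\sqrt{\log n/n}$ of their expectations.

If $\Pr(X^{(2)}=z)\ge\log(2/\alpha)/\lfloor n/2\rfloor$, then $z$ is seen with probability at least $1-\alpha/2$. Otherwise $\mathrm EY\ge V_0-C/n$. In both cases $\widehat V\pm C\sqrt{\log n/n}$ has coverage at least $1-\alpha$, for a suitable $C$ depending only on $\alpha$.

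*Step 2: two priors.* Let $J$ be even. Identify a finite subset of $\mathbb N$ with the pairs $x=(y,l)$, where $y\in\{0,1\}^J$ has $J/2$ ones and $l\in[N]$. Let $X^{(1)}$ be uniform on this set. Put $z_j(x)=y_j$ there, and $z_j=0$ elsewhere.

Under both priors, independently for each $x$, draw a fair bit $\phi(x)$ and independent indices $c_0(x),c_1(x)$, with $c_a(x)$ uniform on $\{j:y_j\ne a\}$. After first treatment $a$, set $X^{(2)}=z_{c_a(x)}$.

Under the first prior, $Y$ is Bernoulli with mean $p=\frac12+\frac1{2J}$ whatever the history. Thus $V_0=p$.

Under the second prior, draw $j$ uniformly from $[J]$. Call $x$ *active* if $c_{1-y_j}(x)=j$, which has probability $2/J$. For inactive $x$, the outcome is a fair bit. For active $x$, set $Y=0$ if $A^{(1)}\ne y_j$ and $A^{(2)}=\phi(x)$, and set $Y=1$ otherwise.

For every $x$, both first treatments have the same optimal continuation value. All inferior pairs lie in $B_{z_j,\phi}$, so these laws belong to the model. As $N\to\infty$, $V_0\to\frac12+\frac1J$ in probability under the second prior.

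*Step 3: the priors cannot be distinguished.* As $N\to\infty$, the baseline covariates are distinct with probability tending to one. Up to a vanishing error in total variation, the observations are therefore independent under the first prior, and independent given $j$ under the second. The variables other than $Y$ have the same law under both priors.

Consider the conditional mean of $Y$ under the second prior. If $A^{(1)}=y_j$, activity is determined by the unobserved branch, and the mean is $\frac12+\frac1J$. If $A^{(1)}\ne y_j$, the mean is $\frac12$ whether or not $x$ is active. So the mean equals $p+\sigma_j/(2J)$, where $\sigma_j=2\,\mathbb I(A^{(1)}=y_j)-1$.

We have $4J^2p(1-p)=J^2-1$, and $\mathrm E\sigma_j\sigma_{j'}=-1/(J-1)$ for $j\ne j'$. The $\chi^2$ divergence between the approximating laws is hence

$$
\frac1{J^2}\sum_{j,j'}\Big(1+\frac{\mathrm E\sigma_j\sigma_{j'}}{J^2-1}\Big)^n-1\le\frac1J\exp\Big(\frac n{J^2-1}\Big).
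$$

Let $J$ be the smallest even integer above $2\sqrt{n/\log n}+1$. The bound is then at most $n^{1/4}/J$, which tends to zero. For large $n$, and then large $N$, Lemma 9 gives $\mathcal L_n\ge1/(32J)\ge c\sqrt{\log n/n}$. ∎
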